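# SOLVING ACYCLIC, STATIONARY MARKOV DECISION PROBLEMS FOR ALL LARGE *H* TAKES A TOWER OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

We ask how long the horizon $H$ of a stationary Markov decision problem must be before the optimal first control stops changing. For acyclic problems, with self-transitions allowed, we bound the number of changes in terms of the numbers of states and controls alone. This gives an exact algorithm whose arithmetic cost is proportional to $\log(H)$, with no stability assumption. The last change, however, can occur after a tower of exponentials: twelve states suffice to postpone it to $H\geqslant 2^{65536}$. With two controls per state, the worst-case height of the tower is linear in the number of states. Deciding which control is optimal for all large $H$ is TOWER-complete, even when the objective is to reach a target by time $H$ with maximum probability.

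computational complexity * dynamic programming * Markov decision process * turnpike theorem

## 1. Introduction

The turnpike theorem [12] says that a control which is optimal far enough from the horizon of a discounted Markov decision problem is also optimal for the $\infty$-horizon problem. Tseng [13] bounded how far is far enough (see also [5]). When the $\infty$-horizon problem has a unique optimal stationary policy, he deduced an exact algorithm whose arithmetic cost is proportional to $\log(H)$. Without this stability assumption, the optimal control may alternate forever [13, Appendix C], or vary with no period at all [3]. These oscillations are produced by cycles in the transition graph. It is therefore natural to keep the ties and remove the cycles. Must the optimal controls then settle, and how long can they take? We show that they must, that they can take a tower of exponentials to do so, and that finding where they settle is correspondingly hard.

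The model and notation are those of [13]. There are $n$ states, and state $i$ has a set $D_i$ of at most $m$ controls. Control $k\in D_i$ costs $g_i^k$ and leads to state $j$ with probability $p_{ij}^k$. The terminal costs are $c=(c_1,\dots,c_n)$ and the discount factor is $\alpha\in(0,1]$. Put

$$T_i^k(x)=g_i^k+\alpha\sum_j p_{ij}^k x_j,\qquad T_i(x)=\min_{k\in D_i}T_i^k(x).$$

For a stationary policy $\mu=(\mu_1,\dots,\mu_n)$, let $T^\mu$ be the affine map with components $T_i^{\mu_i}$. The vector of optimal $H$-horizon costs is $x(H)$, where

$$x(0)=c,\qquad x(t+1)=T(x(t)).\tag{1}$$

The controls that are optimal in state $i$ when $t+1$ periods remain form the set

$$K_i(t)=\{k\in D_i\mid T_i^k(x(t))=T_i(x(t))\}.$$

Let $K(t)=K_1(t)\times\cdots\times K_n(t)$. We call $t\geqslant1$ a *switching time* if $K(t)\neq K(t-1)$. The *settling time* $\tau$ is the supremum of the switching times, or $0$ if there are none. A control $k\in D_i$ is *eventually optimal* if $k\in K_i(t)$ for all large $t$.

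The data are restricted as in [13]:

**Assumption A.** All costs are integers, while the discount factor and the transition probabilities are rational.

Let $\delta\geqslant2$ be the least integer that bounds all costs in absolute value and is a common denominator of $\alpha$ and the $p_{ij}^k$. Logarithms are to base 2. We write $\exp_0(z)=z$, $\exp_{q+1}(z)=2^{\exp_q(z)}$ and $\operatorname{tow}(q)=\exp_q(1)$.

A problem is *acyclic* if its states can be partitioned into layers $S_1,\dots,S_h$ such that

$$i\in S_r,\quad p_{ij}^k>0\quad\Longrightarrow\quad j=i\ \text{ or }\ j\in S_1\cup\cdots\cup S_{r-1}.$$

Thus the process may remain in a state, but cannot return to it after leaving. The least such $h$ is the *depth*, and $h\leqslant n$. An example is a project that passes through stages of geometrically distributed duration.

To place our results, we recall what is known. The discounted $\infty$-horizon problem is in P [8]. For a given $H$ written in binary, deciding whether a first control is optimal is EXPTIME-complete in general [2]. If $\alpha<1$ and the stability assumption holds, then $\tau=O(n\log(n\delta)/(1-\alpha))$ [13]. If it fails, turnpike bounds confine $K(t)$ to the tied policies but do not bound $\tau$. Models with cycles can encode arbitrary linear recurrences [1,9], whereas in an *uncontrolled* acyclic chain the comparison of a probability with a threshold stabilizes within exponentially many steps (cf. [4] and Lemma 3 below).

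One might therefore expect $\tau$ to be at most exponential for acyclic problems. We prove instead the following:

1. There are fewer than $(2n^2m^3)^h$ switching times, and the $H$-horizon problem can be solved exactly in $O((2n^2m^3)^h n^5m\log H)$ arithmetic operations.
2. The settling time is at most $\exp_{h(m+1)}(O(n^2\log\delta))$, and it can be at least $\operatorname{tow}(n/2-1)$ with $m=2$.
3. Deciding whether a control is eventually optimal is TOWER-complete. Unconditionally, no algorithm decides it in time bounded by a tower of fixed height.

We know of no earlier nonelementary lower bound for acyclic Markov decision problems. (Appendix A explains the complexity terms.)

Section 2 counts the switching times and gives the exact algorithm. Sections 3 and 4 bound the settling time from above and below. Section 5 proves completeness, and Section 6 discusses problems with cycles.

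## 2. Finite horizon, acyclic case

Throughout this section the problem is acyclic and $\alpha\in(0,1]$. For a real sequence $u(t)$, $t\geqslant s$, define

$$V(u)=\sum_{t\geqslant s}|\operatorname{sgn}u(t+1)-\operatorname{sgn}u(t)|,$$

where $\operatorname{sgn}$ takes the values $-1,0,1$. We begin with a discrete form of Rolle's theorem, of a classical kind (cf. [10, Part V]).

**Lemma 1.** *Suppose that $u(t+1)=\beta(t)u(t)+v(t)$ with $\beta(t)\geqslant0$, for all $t\geqslant s$. Then $\operatorname{sgn}u$ is monotone on every interval on which $\operatorname{sgn}v$ is constant, and $V(u)\leqslant V(v)+2$.*

**Proof.** Let $\sigma=\operatorname{sgn}u$ and $\nu=\operatorname{sgn}v$. The recursion places $\sigma(t+1)$ weakly between $\sigma(t)$ and $\nu(t)$, which gives the first claim. With $\gamma=|\sigma-\nu|$, it also gives

$$|\sigma(t+1)-\sigma(t)|=\gamma(t)-|\sigma(t+1)-\nu(t)|\leqslant\gamma(t)-\gamma(t+1)+|\nu(t+1)-\nu(t)|.$$

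Sum over $t$ and use $0\leqslant\gamma\leqslant2$. □

Fix a time $s$ and a stationary policy $\mu$. Call a sequence $(s,\mu)$-*linear* if it has the form

$$u(t)=\varphi(y(t)),\qquad y(t)=(T^\mu)^{t-s}(x(s)),\qquad t\geqslant s,\tag{2}$$

with $\varphi$ affine. Such sequences are closed under linear combinations and under the shift $t\mapsto t+1$.

By acyclicity, the matrix representing $T^\mu$ on vectors $(y,1)$ is triangular after a reordering of coordinates. Its eigenvalues are $\lambda_j=\alpha p_{jj}^{\mu_j}$ for $j\leqslant n$, and $\lambda_{n+1}=1$. Define

$$u_0=u,\qquad u_j(t)=u_{j-1}(t+1)-\lambda_ju_{j-1}(t),\quad j=1,\dots,n+1.\tag{3}$$

The Cayley–Hamilton theorem gives $u_{n+1}=0$. Since every $\lambda_j\geqslant0$, repeated use of Lemma 1 yields

$$V(u)\leqslant2n+2\quad\text{for every }(s,\mu)\text{-linear }u.\tag{4}$$

The next lemma extends this argument to a state whose control is being optimized.

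**Lemma 2.** *Fix $s$, $\mu$ and $i\in S_r$. Let $\tilde x(t)$, $t\geqslant s$, start from $x(s)$ and evolve by (1), except that the states in $S_1\cup\cdots\cup S_{r-1}$ always use $\mu$. Let $k,l\in D_i$ satisfy $p_{ii}^k\geqslant p_{ii}^l$, and put $\Delta(t)=T_i^k(\tilde x(t))-T_i^l(\tilde x(t))$. Then there are numbers $\beta(t)\geqslant0$ and $(s,\mu)$-linear sequences $v_q$, $q\in D_i$, such that*

$$\Delta(t+1)=\beta(t)\Delta(t)+\min_{q\in D_i}v_q(t).$$

**Proof.** Write $T_i^q(\tilde x(t))=a_q\tilde x_i(t)+f_q(t)$, where $a_q=\alpha p_{ii}^q$. The term $f_q$ involves only states in $S_1\cup\cdots\cup S_{r-1}$. These states use $\mu$ and lead only to one another, so $f_q$ is $(s,\mu)$-linear.

Put $b=a_k-a_l\geqslant0$ and $f=f_k-f_l$, so that $\Delta=b\tilde x_i+f$. Then

$$\Delta(t+1)=b\min_q\{a_q\tilde x_i(t)+f_q(t)\}+f(t+1)=\min_q\{a_q\Delta(t)+v_q(t)\},$$

where

$$v_q(t)=bf_q(t)+f(t+1)-a_qf(t).\tag{5}$$

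Hence $\Delta(t+1)-\min_qv_q(t)$ lies between $\min_qa_q\Delta(t)$ and $\max_qa_q\Delta(t)$. It is therefore a nonnegative multiple of $\Delta(t)$. □

The Truncated DP Algorithm of [13] makes one jump by matrix powering. The following algorithm makes one jump for each switching time.

**Jumping DP Algorithm**

*Phase 0.* Set $s=0$ and $x(0)=c$.

*Phase 1.* Choose $\mu\in K(s)$. With $y(t)$ as in (2), consider the *slacks* $T_i^k(y(t))-T_i^{\mu_i}(y(t))$, for all $i$ and $k\in D_i$. Find the first $s'\in(s,H]$ at which some slack has a different sign than at $s$. If there is none, let $s'=H$.

*Phase 2.* Record $\mu$ for the interval $s\leqslant t<s'$. Set $x(s')=y(s')$ and $s=s'$. If $s<H$, return to Phase 1.

**Proposition 1.** *For an acyclic problem of depth $h$:*

(a) *There are fewer than $(2n^2m^3)^h$ switching times. In particular, $\tau<\infty$.*

(b) *For $H\geqslant2$, the Jumping DP Algorithm computes $x(H)$ and an optimal policy in $O((2n^2m^3)^hn^5m\log H)$ arithmetic operations.*

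**Proof.** (a) We show by induction on $r$ that the nonnegative integers split into at most $(2n^2m^3)^r$ intervals, on each of which $K_i$ is constant for all $i\in S_1\cup\cdots\cup S_r$. The case $r=0$ is trivial.

Take an interval obtained for $r-1$, with left endpoint $s$, and choose $\mu\in K(s)$. On this interval the sequence $\tilde x$ of Lemma 2 equals $x$. Since $\operatorname{sgn}\min_qv_q=\min_q\operatorname{sgn}v_q$, we have $V(\min_qv_q)\leqslant\sum_qV(v_q)$. Lemmas 1 and 2, together with (4), give $V(\Delta)\leqslant m(2n+2)+2$.

For $i\in S_r$, the set $K_i(t)$ is determined by the signs of at most $m(m-1)/2$ such differences. On the interval it therefore changes at most

$$m(m-1)\bigl(m(n+1)+1\bigr)\leqslant2nm^3-1$$

times. The states of $S_r$ together cut the interval into at most $2n^2m^3$ pieces.

(b) For $s\leqslant t<s'$ all slacks are nonnegative, so $T(y(t))=T^\mu(y(t))$. Thus $y(t)=x(t)$ for $s\leqslant t\leqslant s'$, and the recorded policy is optimal. If $K(s')=K(s)$, the slacks have the same signs at $s'$ and $s$. Hence every pass except the last ends at a switching time. By Appendix B, a pass takes $O(n^5m\log H)$ operations. □

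For bounded depth, the operation count is polynomial in $n$, $m$ and $\log H$. Unlike that of [13], it needs no stability assumption and does not involve $\alpha$ or $\delta$. As in [13], arithmetic has unit cost, since $x(H)$ may itself have on the order of $H$ digits.

## 3. Long horizon, acyclic case

We now keep the problem acyclic, let the horizon grow, and bound the last switching time. For linear sequences a single exponential suffices. The following estimate is of a standard type (cf. [4]) and is proved in Appendix C.

**Lemma 3.** *There is an absolute integer constant $C\geqslant4$ with the following property. Let $u$ be given by (2), where all coefficients of $\varphi$, including the constant term, are integer multiples of $\delta^{-4}$ of absolute value at most $7\delta$. Then $\operatorname{sgn}u(t)$ is constant for*

$$t\geqslant\Phi(s):=\delta^{C(s+n^2)}.$$

The lemma applies to the slacks. It also applies to the sequences (5). Indeed, their three terms have coefficients in $\delta^{-4}\mathbb Z$, with constant terms bounded by $\delta$, $4\delta$ and $2\delta$, and the other coefficients bounded by $1$, $2$ and $2$.

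**Proposition 2.** *For an acyclic problem of depth $h$,*

$$\tau\leqslant\exp_{h(m+1)}(2Cn^2\log\delta).$$

**Proof.** Suppose that $K_j(t)$ is constant for $t\geqslant s$, for every $j\in S_1\cup\cdots\cup S_{r-1}$. Fix $i\in S_r$ and put $s_e=\Phi^{e+1}(s)$ for $e=0,\dots,m$. We claim that $K_i(t)$ is constant for $t\geqslant s_m$.

Choose $\mu\in K(s)$. In Lemma 2 we then have $\tilde x(t)=x(t)$ for all $t\geqslant s$. By Lemma 3, each $v_q$ has constant sign from $s_0$ on. By Lemma 1, each difference $T_i^k(x(t))-T_i^l(x(t))$ has monotone sign from $s_0$ on. Consequently, for each $k$, the set

$$\{t\geqslant s_0\mid k\in K_i(t)\}=\bigcap_{l\in D_i}\{t\geqslant s_0\mid T_i^k(x(t))\leqslant T_i^l(x(t))\}$$

is an interval. Some control $k$ is optimal at two of the $m+1$ times $s_0,\dots,s_m$. It is therefore optimal throughout $[s_e,s_{e+1}]$ for some $e<m$.

Let $\mu'$ be $\mu$ with its $i$-th control replaced by $k$, and let $y(t)=(T^{\mu'})^{t-s_e}(x(s_e))$. On $[s_e,s_{e+1}]$, the vectors $y(t)$ and $x(t)$ agree at state $i$ and on $S_1\cup\cdots\cup S_{r-1}$. The slacks $T_i^l(y(t))-T_i^k(y(t))$ are thus nonnegative at $s_{e+1}=\Phi(s_e)$, and by Lemma 3 they keep their signs thereafter. By induction on $t$, the agreement persists forever, and $K_i(t)=K_i(s_{e+1})$ for $t\geqslant s_{e+1}$. This proves the claim.

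Applying the claim to each layer in turn gives $\tau\leqslant\Phi^{h(m+1)}(0)$. Finally, put $b=Cn^2\log\delta\geqslant4$ and $w(s)=2b(s+1)$. Since $\Phi(s)\leqslant2^{w(s)/2}$ and $4b\leqslant2^b\leqslant2^{w(s)/2}$, we have

$$w(\Phi(s))\leqslant4b\,2^{w(s)/2}\leqslant2^{w(s)}.$$

Hence $\Phi^q(0)\leqslant w(\Phi^q(0))\leqslant\exp_q(2b)$ for all $q$. □

## 4. Long horizon, two-control case

Here $m=2$, so the tower in Proposition 2 has height at most $3n$. We show that its height must indeed grow linearly with $n$.

Fix $q\geqslant1$ and any rational $\alpha\in(0,1]$, and put $p_j=2^{j-q-2}$. There are $n=2q+2$ states:

$$1,\ Y_0,\ Z_0,\ Y_1,\ Z_1,\ \dots,\ Z_{q-1},\ Y_q.$$

State 1 is absorbing. The other transitions are as follows, with all unassigned probability going to state 1.

- $Y_0$ stays at $Y_0$ with probability $p_0$.
- $Z_j$ stays at $Z_j$ with probability $p_j$ and moves to $Y_j$ with probability $p_j$.
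- For $j\geqslant1$, $Y_j$ has two controls. Under both it stays at $Y_j$ with probability $p_j$. Under control 2 it also moves to $Z_{j-1}$ with probability $p_{j-1}$.

All running costs are zero. The terminal cost is $-1$ at $Y_0$, $2$ at each $Z_j$, and $0$ elsewhere. The problem is acyclic, and every control leads to state 1 with probability at least $1/2$.

**Proposition 3.** *At $Y_q$, control 1 is the only optimal control for all $t<\operatorname{tow}(q)$, and control 2 is the only optimal control for all large $t$. Hence $\tau\geqslant\operatorname{tow}(n/2-1)$.*

**Proof.** Define $y_j$ and $z_j$ by

$$x_{Y_j}(t)=-2(\alpha p_j)^ty_j(t),\qquad x_{Z_j}(t)=-2(\alpha p_j)^tz_j(t).$$

Since $x_1(t)=0$ and $p_{j-1}=p_j/2$, recursion (1) becomes $y_0(t)=1/2$ and

$$\begin{aligned}z_j(t+1)&=z_j(t)+y_j(t),&z_j(0)&=-1,\\ y_j(t+1)&=y_j(t)+2^{-t-1}\max\{z_{j-1}(t),0\},\qquad&y_j(0)&=0\quad(j\geqslant1).\end{aligned}$$

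We claim that $y_j$ is nonnegative, nondecreasing, eventually positive, and at most $1/\operatorname{tow}(j+1)$. This holds for $j=0$. Suppose it holds for $j-1$, and put $w=\operatorname{tow}(j)$. Then

$$z_{j-1}(t)\leqslant(t-w)/w\quad\text{for all }t,\qquad z_{j-1}(t)\to+\infty.\tag{6}$$

The first three properties of $y_j$ follow, and

$$y_j(t)\leqslant\sum_{s>w}2^{-s-1}(s-w)=2^{-w}=1/\operatorname{tow}(j+1).$$

This proves the claim. At $Y_q$, control 1 is strictly better when $z_{q-1}(t)<0$, and control 2 is strictly better when $z_{q-1}(t)>0$. Now apply (6) with $j=q$. □

A switch near time $w$ creates a coefficient of size at most $2^{-w}$, which must accumulate for at least $2^w$ periods to cause the next switch. For $q=5$ there are twelve states, all probabilities are multiples of $1/128$, and $\tau\geqslant2^{65536}$.

Nonzero terminal costs are not essential. Replacing each $g_i^k$ by $T_i^k(c)-c_i$, and $c$ by $0$, replaces $x(t)$ by $x(t)-c$ and leaves $K(t)$ unchanged. The new costs can be scaled to integers.

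## 5. Long horizon, deadline case

In a *deadline problem*, $\alpha=1$, all running costs vanish, state 1 is absorbing, $c_1=0$, and $c_i=1$ for $i\neq1$. Thus $x_i(H)$ is the least probability of failing to reach state 1 within $H$ periods.

Proposition 3 shows that recursion (1) finds the eventually optimal controls very slowly. We now show that every algorithm does so, even on acyclic deadline problems. The idea is to make the gaps between switching times carry out arithmetic.

A *signal* is an integer sequence $u(t)$, $t\in\mathbb Z$, that vanishes for $t<0$. The *impulse* $e$ equals 1 at $t=0$ and 0 elsewhere. Put

$$u_+(t)=\max\{u(t),0\},\qquad(J_\lambda u)(t)=\sum_{s<t}\lambda^{t-1-s}u(s),\qquad J=J_1.$$

A *circuit* is a finite list of signals beginning with $e$. Each later signal is specified as $u+v$, $u-v$, $u_+$ or $J_\lambda u$, where $u$ and $v$ are earlier signals and $\lambda\in\{1,2,4\}$.

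We first translate circuits into deadline problems. Representing a signed quantity by a difference of two probabilities is a familiar device; see [1,9] and the related offset construction in [2].

**Lemma 4.** *From a circuit of length $q$ with last signal $u$, one can construct in polynomial time an acyclic deadline problem, a state $i^*$ and an integer $d\geqslant0$ such that*

$$T_{i^*}^2(x(t))-T_{i^*}^1(x(t))=8^{-t-1}u(t-d),\qquad t\geqslant0.$$

*The problem has $O(q^2)$ states, depth $O(q)$, at most two controls per state, and probabilities that are multiples of $1/8$.*

**Proof.** Put $y(t)=8^tx(t)$. Then $y_1(t)=0$, and $y_i(0)=1$ for $i\neq1$. We add states one at a time. Let $F$ be a linear form in the coordinates of the old states and of a new state $l$, with nonnegative integer coefficients of sum at most 8. Let $l$ move to each state with probability one eighth of that state's coefficient, and send the remaining probability to state 1. Then $y_l(t+1)=F(y(t))$. Two controls similarly give the minimum of two forms.

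Say that a pair of states $(i,i')$ *carries $u$ with delay $d$* if $y_i(t)-y_{i'}(t)=u(t-d)$ for all $t\geqslant0$. If state 2 is given the zero form, then $(2,1)$ carries $e$ with delay 0. Suppose that $(i,i')$ and $(j,j')$ carry $u$ and $v$ with the same delay $d$. Each row below defines a new pair $(l,l')$.

| $y_l(t+1)$ | $y_{l'}(t+1)$ | Signal carried | Delay |
|---|---|---|---|
| $y_i$ | $y_{i'}$ | $u$ | $d+1$ |
| $y_i+y_j$ | $y_{i'}+y_{j'}$ | $u+v$ | $d+1$ |
| $y_i+y_{j'}$ | $y_{i'}+y_j$ | $u-v$ | $d+1$ |
| $y_i$ | $\min\{y_i,y_{i'}\}$ | $u_+$ | $d+1$ |
| $\lambda y_l+y_i$ | $\lambda y_{l'}+y_{i'}$ | $J_\lambda u$ | $d$ |

The entries of the first two columns are evaluated at time $t$. In each row, both $y_l-y_{l'}$ and the delayed signal vanish at $t=0$. Subtracting the two columns proves the assertion for later times.

We process the circuit in order, using the first row to equalize delays. No delay exceeds $q$, so $O(q^2)$ states suffice. A move to a different state, other than state 1, either lowers the delay or passes one of the at most $q$ operators $J_\lambda$. Hence the depth is $O(q)$.

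Finally, if $(i,i')$ carries the last signal, give a new state $i^*$ the form $y_{i'}$ under control 1 and the form $y_i$ under control 2. □

For an integer $a\geqslant0$, let $\sigma_a$ be the *step* that equals 1 for $t\geqslant a$ and 0 otherwise. A pair of signals $(v,\sigma_a)$ *presents* the integer $A$ if $v(t)=A$ for all $t\geqslant a$. The step announces that the value is ready.

**Lemma 5.** *For each of the functions*

$$A+B,\qquad\max\{A-B,0\},\qquad AB,\qquad\lfloor A/B\rfloor,\qquad2^A,\tag{7}$$

*with $\lfloor A/0\rfloor=0$, there is a fixed finite sequence of circuit operations that turns presentations of any nonnegative integer arguments into a presentation of the value.*

**Proof.** Fixed integer multiples of signals are available, and so is $\min\{u,v\}=u-(u-v)_+$. Since $\min\{\sigma_a,\sigma_b\}=\sigma_{\max\{a,b\}}$, any fixed number of presentations can be given a common step $\sigma_a$. We write $v_A$ for the signal presenting $A$. The pair $(\sigma_a,\sigma_a)$ presents 1. Sums, differences, positive parts, minima and maxima are immediate.

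*Waiting.* For $t\geqslant a$ we have $(v_A-J\sigma_a)(t)=A-(t-a)$. Therefore

$$\sigma_{a+A}=\sigma_a-\min\{\sigma_a,(v_A-J\sigma_a)_+\}.$$

The pair $(v_A,\sigma_{a+A})$ again presents $A$, so a repetition gives $\sigma_{a+2A}$.

*Squaring.* The signal $w=J(\sigma_a-2\sigma_{a+A}+\sigma_{a+2A})$ takes the values $0,1,\dots,A,\dots,1,0$ on $[a,a+2A]$ and vanishes elsewhere. Its sum is $A^2$, so $(Jw,\sigma_{a+2A})$ presents $A^2$.

*Division by $B\geqslant1$.* Present $A$, $B$ and $B^2$ with a common step $\sigma_a$, and put $b=a+B$. For $t\geqslant b$,

$$JJ(\sigma_a-\sigma_b)(t)=\sum_{j=0}^{t-a-1}\min\{j,B\}=\tfrac12B(B-1)+B(t-b).$$

Hence the signal $w=2v_A+\sigma_a+v_{B^2}-3v_B-2JJ(\sigma_a-\sigma_b)$ satisfies

$$w(t)=2A+1-2B(t-b+1),\qquad t\geqslant b.$$

With $Q=\lfloor A/B\rfloor$, this expression is positive exactly when $t<b+Q$. Thus $\pi=\min\{\sigma_b,w_+\}$ equals $\sigma_b-\sigma_{b+Q}$, and $(J\pi,\sigma_b-\pi)$ presents $Q$.

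*Multiplication and general division.* Use the identities

$$AB=\frac{(A+B)^2-A^2-B^2}{2},\qquad\lfloor A/B\rfloor=\left\lfloor\frac{A\min\{B,1\}}{\max\{B,1\}}\right\rfloor.$$

*Exponentiation.* Put $b=a+A$. The signal $\sigma_a+J_2\sigma_a$ equals $2^{t-a}$ from time $a$ on, and $\sigma_b+3J_4\sigma_b$ equals $4^{t-b}$ from time $b$ on. Each vanishes earlier. The second catches up with the first at time $a+2A$. Therefore

$$w=(\sigma_a+J_2\sigma_a-\sigma_b-3J_4\sigma_b)_+$$

vanishes from that time on, and $(Jw,\sigma_{a+2A})$ presents

$$R=\sum_{j=0}^{2A-1}2^j-\sum_{j=0}^{A-1}4^j=\tfrac23(4^A-1).$$

This gives $4^A=3R/2+1$. Finally, $2^A=4^{\lfloor A/2\rfloor}(1+A-2\lfloor A/2\rfloor)$. □

We use the following theorem of Marchenkov and Mazzanti [6,7]: *every elementary function on the nonnegative integers is a composition of projections, constants and the functions (7).*

**Proposition 4.** (a) *Given an acyclic problem, a state and a control, it is TOWER-complete to decide whether the control is eventually optimal. This remains true for deadline problems with at most two controls per state and probabilities that are multiples of $1/8$.*

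(b) *A set $X$ of nonnegative integers is elementary if and only if there is a fixed acyclic problem, with one terminal cost left as a parameter $N$, in which a specified control is eventually optimal exactly when $N\in X$.*

**Proof.** (a) For membership, run (1) in exact arithmetic up to the bound of Proposition 2. The entries of $x(t)$ have $O((t+1)\log\delta)$ bits, so the time is at most a tower whose height is polynomial in the input size.

For hardness, take a language decided by a machine $M$ in time $\operatorname{tow}(p(\ell))$, where $\ell$ is the input length and $p$ is elementary. Let $f(W,R)$ be 1 if $M$ accepts the word with binary code $W$ within $R$ steps, and 0 otherwise. Direct simulation shows that $f$ is elementary. It is therefore a fixed composition of projections, constants and the functions (7).

Given a word of length $\ell$, start from $(Je,Je)=(\sigma_1,\sigma_1)$, which presents 1. By Lemma 5, $O(\ell)$ additions present the code $W$ of the word, and $p(\ell)$ exponentiations present $R=\operatorname{tow}(p(\ell))$. A fixed number of further operations gives a presentation $(v,\sigma)$ of $f(W,R)$.

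The signal $2v-\sigma$ is eventually $1$ if the word is accepted, and eventually $-1$ otherwise. Apply Lemma 4 to this circuit, which has length $O(\ell+p(\ell))$. Control 1 is eventually optimal at $i^*$ exactly when the word is accepted, and the reduction takes elementary time.

(b) Suppose that $X$ is elementary. In the construction of Lemma 4, add a state with terminal cost $N$ and the zero form. Paired with state 1, it carries $Ne$ with delay 0. Since $(J(Ne),Je)$ presents $N$, we may proceed as in (a), with the characteristic function of $X$ in place of $f$. Nothing else in the problem depends on $N$.

Conversely, in a fixed problem $n$, $m$ and $h$ are constant and $\delta=O(N+1)$. Running (1) up to the bound of Proposition 2 then takes elementary time. □

When the running costs vanish, discounting multiplies $x(t)$ by $\alpha^t$ and leaves $K(t)$ unchanged. The hardness in (a) therefore holds for every fixed discount factor.

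Lemma 4 also shows that the bound in Proposition 1(a) must be exponential in $h$. Starting from $\sigma_0=e+Je$, let $w_0=J\sigma_0$ and $w_j=|w_{j-1}-2^{q-j}\sigma_0|$ for $j=1,\dots,q$. Since $|u|=2u_+-u$, this is a circuit of length $O(q)$. For $0\leqslant t\leqslant2^q$ we have $0\leqslant w_j(t)\leqslant2^{q-j}$, and the parity of $w_j(t)$ alternates with $t$. Thus $w_q$ alternates between 0 and 1, which gives at least $2^q$ switching times at depth $O(q)$.

## 6. Conclusion and extensions

For acyclic problems, the stability assumption of [13] is not needed for an exact solution in time proportional to $\log(H)$, nor for the optimal controls to settle. It does govern how soon they settle. At a fixed discount factor below 1, removing it changes the worst-case settling time from polynomial to a tower of exponentials. These lower bounds concern exact optimality: for $\alpha<1$, the truncated algorithm of [13] already has error at most $4\alpha^H\delta^2$.

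Our argument also gives a condition for the periodic behavior observed in [13]. Draw an arc from $i$ to $j$ if $p_{ij}^k>0$ for some $k$. Suppose that each state lies on at most one simple cycle, counting a self-loop as a cycle, and let $d$ be the least common multiple of the cycle lengths. Then

$$K(t+d)=K(t)\quad\text{for all large }t.$$

To see this, note that a walk of length $d$ either ends where it began or leaves its strongly connected component. Treating $d$-period policies as controls thus gives an acyclic problem with operator $T^d$. The set $K_i(t+d-1)$ consists of the first controls of those $d$-period policies that are optimal at $i$ for terminal cost $x(t)$. The assertion follows by applying Proposition 1(a), after scaling the costs, with each of the terminal costs $x(0),\dots,x(d-1)$. Appendix D shows that periodicity can fail when states lie on two cycles.

For two controls, our bounds leave the coefficient of $n$ in the height of the tower between $1/2$ and $3$. Its exact value remains open, as does a full description of the graphs that force eventual periodicity.

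## Appendix A

A function or decision problem is *elementary* if it can be computed in time $\exp_q(\ell)$ for some fixed $q$, where $\ell$ is the input length.

TOWER is the class of problems decidable in time $\operatorname{tow}(p(\ell))$ for some elementary function $p$.

A problem is TOWER-*complete* if it lies in TOWER and every problem in TOWER has an elementary many-one reduction to it. The elementary problems form a proper subclass of TOWER, so no such problem is elementary. See Schmitz [11].

## Appendix B

We implement one pass of the Jumping DP Algorithm in $O(n^5m\log H)$ operations. First compute $(T^\mu)^{2^e}$ for all $2^e\leqslant H$, at cost $O(n^3\log H)$. Any $y(t)$ with $s\leqslant t\leqslant H$ can then be evaluated at cost $O(n^2\log H)$.

Fix a slack $u$. Each $u_j$ in (3) is an affine function of $y(t)$, and all their coefficients can be computed in $O(n^3)$ operations. For $j=n+1,n,\dots,0$, we find the maximal subintervals of $[s,H]$ on which $u_j$ has constant sign. There is one for $u_{n+1}=0$, and by (4) there are at most $2n+3$ for each $j$.

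On each interval for $u_j$, the sign of $u_{j-1}$ is monotone by Lemma 1, so two binary searches locate its changes. A search tries steps of length $2^e$ in decreasing order while retaining the current vector $y(t)$. Each trial needs one matrix–vector product, so a search costs $O(n^2\log H)$. Adjacent intervals of equal sign are then merged.

There are $O(n^2)$ searches for each of at most $nm$ slacks, which gives the stated bound.

## Appendix C

We prove Lemma 3. Put $N=n+1$, $\Lambda=\delta^2$ and $U(t)=\delta^{2(s+t)+4}u(s+t)$ for $t\geqslant0$. The vector $y(t)$ in (2) is obtained from $c$ by applying $t$ policy operators. Hence $\delta^{2t}y(t)$ is integral and $\|y(t)\|_\infty\leqslant\delta(t+1)$. It follows that $U$ is an integer sequence, and that $|U(t)|\leqslant B$ for $t<N$, where $1\leqslant B\leqslant\delta^{O(s+n)}$.

The sequence $U$ satisfies a linear recurrence of order $N$ whose roots $\delta^2\lambda_j$ are integers in $[0,\Lambda]$. It is therefore a linear combination of the $N$ sequences

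$$E_{\lambda,j}(t)=\binom tj\lambda^{t-j},$$

where $\lambda$ is a root and $j$ is less than its multiplicity. Here $E_{\lambda,j}(t)=0$ for $t<j$, and $0^0=1$. The values of these sequences at $t=0,\dots,N-1$ form a nonsingular confluent Vandermonde matrix, with integer entries at most $(1+\Lambda)^N$. By Cramer's rule, a positive multiple of $U$ equals $\sum\gamma_{\lambda,j}E_{\lambda,j}$, where the $\gamma_{\lambda,j}$ are integers and

$$|\gamma_{\lambda,j}|\leqslant G:=N!\,B(1+\Lambda)^{N^2}.$$

Let $t\geqslant2N$. The terms with $\lambda=0$ vanish. If all other coefficients are zero, then $U(t)=0$. Otherwise let $(\lambda,j)$ be the lexicographically largest pair with $\gamma_{\lambda,j}\neq0$. For $j'<j$,

$$\frac{E_{\lambda,j'}(t)}{E_{\lambda,j}(t)}\leqslant\frac{\Lambda^Nj}{t-j+1}\leqslant\frac{2N\Lambda^N}{t}.$$

For $1\leqslant\lambda'<\lambda$ and any $j'<N$,

$$\frac{E_{\lambda',j'}(t)}{E_{\lambda,j}(t)}\leqslant t^N\Lambda^N\mathrm e^{-t/\Lambda}\leqslant\frac{(N+1)!\,\Lambda^{2N+1}}{t}.$$

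Since $|\gamma_{\lambda,j}|\geqslant1$, the sign of $U(t)$ is that of $\gamma_{\lambda,j}$ as soon as $t>NG(N+1)!\,\Lambda^{2N+1}$. This threshold, increased by $s$, is at most $\delta^{O(s+n^2)}$. □

## Appendix D

The following example shows the kind of aperiodic behavior observed by Bather [3]. States 1, 2 and 3 form a ring, in which each state stays put with probability $3/4$ and advances with probability $1/4$. State 4 chooses between moving to state 1 and moving to state 2. The running costs vanish and $c=(1,0,0,0)$. Each ring state lies on exactly two simple cycles.

Let $\omega$ be a primitive cube root of unity, and let $\theta$ be the argument of $\lambda=(3+\omega)/4$. Diagonalizing the transition matrix of the ring gives

$$x_1(t)-x_2(t)=\rho\,(\alpha|\lambda|)^t\cos(t\theta+\psi)$$

for some real $\psi$ and $\rho\neq0$. Since $\lambda/\bar\lambda+\bar\lambda/\lambda=11/7$ is not an algebraic integer, $\lambda/\bar\lambda$ is not a root of unity, and $\theta/\pi$ is irrational. The difference therefore takes both signs infinitely often on every arithmetic progression. No sequence of optimal controls at state 4 is eventually periodic.
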